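# The Uplink Cost of View Blockage in Exact One-Round Multi-View Support Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-view compressive phase retrieval, each of $I$ devices observes an unknown part of a $K$-sparse vector in $\mathbb R^N$, and every coordinate is blocked at no more than $\alpha$ devices. We ask how many bits the devices must send in one round for a server to identify the support without error under all such blockage patterns. For $\alpha\ge 6\ln(K+1)$, we prove that $\Omega(\alpha K)$ bits are necessary. The bound holds for any number of devices and any encoders, even if each device knows its view exactly and only $K+1$ supports are possible. The hard blockage patterns are drawn from a Nash equilibrium of a game played by the signal coordinates. We also construct matching protocols. When $N\ge 2K$, and either $\alpha\ge6\ln(K+1)$ or $N\ge K^2$, this determines the optimal cost up to an absolute constant for every $I>\alpha$. For $\alpha<I/2$ that cost is $\Theta(\alpha K+K\log(N/K))$, attained with polynomial-time fusion by devices that can identify their local supports.

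## I. Introduction

Radio transmission consumes much of the energy in a sensor network, so the number of bits sent to the fusion center is a basic design cost. Sparsity reduces this cost, since about $K\log(N/K)$ bits describe the support of a $K$-sparse signal. In multi-view sensing [1], [2], however, occlusion hides different coordinates from different devices. No device need see the whole support, and a device cannot tell a blocked coordinate from a zero one.

Yang [1] solves the resulting support identification problem in one round, from intensity measurements with outliers. Every device forwards $N$ counts, and blockage at $\alpha$ devices is handled by repeating the task in at least $\alpha+1$ groups. One might expect coding across a large network to replace this repetition by a small additive overhead. The earlier lower bounds known to us do not exclude that. Cheraghchi *et al.* [3] characterize the designs that withstand a bounded number of deletions per column, but only for Boolean OR tests. For arbitrary encoders, the closest results concern multiparty promise disjointness [4]. With $I$ players and $K$ elements, Weinstein and Woodruff [5] prove a bound of $\Omega(K\min\{\log(1/\delta),\log I\}/I)$ for simultaneous messages with error $\delta$, when $I=\Omega(\log K)$. Kamath, Price and Woodruff [6] prove a deterministic $\Omega(K)$ bound for a variant, allowing interaction. Neither bound exceeds order $K$.

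This letter shows that the product $\alpha K$ is unavoidable in exact one-round identification once $\alpha\ge6\ln(K+1)$, whatever the sensing matrices, the local processing and the size of the network. We then give a protocol that pays the factor $\alpha$ only on $O(K)$ bits, and pays for locating the support only once, provided that $\alpha<I/2$ and devices can identify their local supports. Under Assumption 1 below, we obtain the optimal order of the cost for all $I>\alpha$. Finally, we show that one round of feedback can beat the lower bound in large networks.

## II. Problem Statement and Basic Assumptions

We use the model of [1]. The signal $\mathbf s\in\mathbb R^N$ has support $S$ with $|S|=K\ge1$. Device $i\in[I]=\{1,\dots,I\}$ has the view and measurements

$$\mathbf s^{(i)}=\mathbf D^{(i)}\mathbf s,\qquad \mathbf y^{(i)}=|\boldsymbol\Phi^{(i)}\mathbf s^{(i)}|^2+\mathbf w^{(i)}. \tag{1}$$

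Here $\mathbf D^{(i)}$ is an unknown diagonal mask with entries $d^{(i)}_n\in\{0,1\}$, and $\mathbf w^{(i)}$ is a sparse outlier vector. The support of $\mathbf s^{(i)}$ is denoted by $S_i$. Throughout, $N\ge2K$ and $\alpha$ is an integer with $0\le\alpha<I$. We write $\log$ for the base-2 logarithm, and all implied constants are absolute.

**Definition 1.** The masks are *admissible* if $\sum_{i}(1-d_n^{(i)})\le\alpha$ for every $n$.

**Definition 2.** In a *one-round protocol*, device $i$ computes a message $Z_i$ in a countable alphabet from its view and its private randomness. The server outputs a set from $(Z_1,\dots,Z_I)$. The protocol *succeeds on* $\mathbf s$ if, for all admissible masks, the output is the support of $\mathbf s$ with probability one. It is *exact* if, for every $K$-set $S$, it succeeds on Lebesgue-almost every signal supported on $S$. If $Z_i\in\{0,1\}^{b_i}$, its *cost* is $\sum_i b_i$. The minimum cost of an exact protocol is $C(N,K,I,\alpha)$.

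Any one-round scheme based on (1) with fixed sensing matrices fits Definition 2 once the outliers are set to zero. In particular, the counting protocol of [1] is exact under the hypotheses of [1, Theorem 1]. Our lower bounds therefore apply to it and to every replacement with the same guarantee.

Conversely, a protocol that uses only the local supports $S_i$ can be run on (1). Suppose a device has at most $K_o$ outliers. Give it $4K+2K_o-1$ rows such that all $2K\times2K$ submatrices are nonsingular. If two vectors $\mathbf x,\mathbf x'$ with at most $K$ nonzero entries explain the same data, their intensities agree on at least $4K-1$ rows. Then $2K$ rows annihilate $\mathbf x-\mathbf x'$, or $2K$ rows annihilate $\mathbf x+\mathbf x'$. Hence $\mathbf x=\pm\mathbf x'$, and $S_i$ is determined. This argument is standard (see [7] for the sharp count without outliers). We do not optimize local sensing or its running time.

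The following assumption is used where we claim optimality.

**Assumption 1.** Either $\alpha\ge6\ln(K+1)$ or $N\ge K^2$.

It holds for every $\alpha$ in the experiments of [1], where $N=2500$ and $K\le10$.

## III. A Lower Bound for Cooperative Support Identification

Fix a vector $\mathbf v$ with $k$ nonzero entries, known to everyone, and form the signal by deleting one of them. The server only has to find the coordinate that no device sees, an answer worth $\log k$ bits. The next theorem shows that a protocol able to do this must disclose far more information about the masks. We write $\mathsf{MI}$ for mutual information.

**Theorem 1.** *Let $\mathbf v$ have $k\ge2$ nonzero entries, and let $6\ln k\le\alpha<I$. Suppose a one-round protocol succeeds on each of the $k$ signals obtained by setting one nonzero entry of $\mathbf v$ to zero. Then there is a distribution on admissible masks such that, when the devices encode the views $\mathbf D^{(i)}\mathbf v$,*

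$$\sum_{i=1}^I \mathsf{MI}\big(\mathbf D^{(i)};Z_i\big)\ \ge\ \frac{k}{16}\Big\lfloor\frac\alpha4\Big\rfloor. \tag{2}$$

*Consequently, for $6\ln(K+1)\le\alpha<I$,*

$$C(N,K,I,\alpha)\ \ge\ \frac{K+1}{16}\Big\lfloor\frac\alpha4\Big\rfloor. \tag{3}$$

*Proof:* See Appendix A.

The difficult case is $I\gg\alpha$. A device may watch only a few coordinates, and uniformly random blockage will then rarely touch them. The masks must therefore be adapted to the protocol.

We let each coordinate choose $\lfloor\alpha/4\rfloor$ devices at which it may be blocked, and reward it whenever the message of a chosen device proves that it was visible. The total reward is at most the information in the messages. If that information is small, some coordinates earn little. At equilibrium they would also earn little at *every device they did not choose*, which controls the whole network regardless of its size. We use this to make two such coordinates indistinguishable. Conditioning on the set of blockable coordinates follows the information-cost method of [4], and the last step is randomized rounding [8].

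Theorem 1 has two further consequences.

- **Disclosure of the masks.** Suppose that $K\ge2$, that $\alpha\ge6\ln K$, and that the protocol is also exact for sparsity $K-1$, as the one in [1] is. Then (2) holds with $k=K$ for almost every $K$-sparse signal. Even when raw data stay on the devices, their messages reveal $\Omega(\alpha K)$ bits about their masks, summed over devices. The same bound applies to the expected total length of prefix-free messages.
- **Quantized sensing.** If $m$ nonadaptive measurements are each quantized to $\beta$ bits, the quantized values form one-round messages. Thus, for $\alpha\ge6\ln(K+1)$, exact identification requires $m\beta=\Omega(\alpha K)$, however the devices communicate afterwards.

## IV. Order-Optimal Support Identification

### A. A Protocol for $\alpha<I/2$

Let $r=\alpha+1$, and activate only $\alpha+r$ devices. Every element of $S$ is visible to at least $r$ of them. Put

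$$b=\Big\lceil 2K+\frac{2K}{r}\log\frac{eN}{K}+\log\frac{e(\alpha+r)}{r}\Big\rceil+2,\qquad W=\Big\lceil16K\Big(\frac{eN}{K}\Big)^{2/r}\Big\rceil. \tag{4}$$

For each active device, draw a matrix $\mathbf H_i\in\mathbb F_2^{b\times N}$ and a map $h_i:[N]\to[W]$, all independently and uniformly. They are drawn once and are known to the server.

**Step I: Local Encoding**

- Device $i$ sends the set $h_i(S_i)$, encoded by its index among the subsets of $[W]$ of size at most $K$.
- It also sends $\mathbf H_i\mathbf 1_{S_i}$, where $\mathbf 1_{S_i}$ is the indicator vector of $S_i$.

**Step II: Fusion**

- The server lists the set $L$ of indices $n$ for which $h_i(n)\in h_i(S_i)$ holds at $r$ or more devices.
- Whenever the columns of $\mathbf H_i$ indexed by $L$ are linearly independent, it solves for the subset of $L$ with the received parities. It outputs the union of these subsets.

**Theorem 2.** *Let $\alpha<I/2$. With probability at least $1/2$ over the design, this protocol succeeds on all signals with at most $K$ nonzero entries simultaneously. Its cost is at most*

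$$30(\alpha+1)K+8K\log(eN/K).$$

*Given the local supports, both steps run in time polynomial in $N$ and $\alpha$.*

*Proof:* See Appendix B.

A single message may be much too short to describe $S_i$. The devices share the work of narrowing the support to $2K$ candidates, after which $O(K)$ parities per device suffice. The ingredients are familiar: Bloom filters [9], the list-then-verify approach to group testing [10], and families of rank-preserving matrices [11].

### B. The Optimal Cost for Every Network Size

When $\alpha$ approaches $I$, two classical coding bounds also become relevant. Together with Theorem 1, they account for the whole cost.

**Theorem 3.** *Let $\Lambda=\log\binom NK$ and $\rho=I/(I-\alpha)$. Under Assumption 1,*

$$C(N,K,I,\alpha)=\Theta\big(\alpha K+\rho\Lambda+\alpha\min\{\Lambda,\log\rho\}\big). \tag{5}$$

*In particular, if also $\alpha<I/2$, then $C(N,K,I,\alpha)=\Theta(\alpha K+K\log(N/K))$.*

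*Proof:* See Appendix C.

Under Assumption 1, enlarging the network beyond $2\alpha+1$ devices therefore saves at most a constant factor. Without the assumption, our proof determines $C$ within a factor $O(\log(K+1))$. We do not know whether (5) holds in that remaining range.

## V. Performance Comparison

We compare the lower bound analytically with two other architectures. The first uses devices that are too weak to identify their own supports. It is the counting rule of [1] with the groups removed, which is essentially the distance decoder of [3]. The second uses feedback.

**Proposition 1.**

*(a) Allow $K_o$ outliers in the whole network. There is an $m=O(K(\alpha+K_o)+K^2\log N)$ such that, if $I\ge m$, exact identification is possible with $m$ devices that each take one intensity measurement and send one bit.*

*(b) Let $\alpha\ge1$ and $I\ge\alpha(\lceil\sqrt K\rceil+1)$, and suppose devices know their local supports. With one round of server feedback between two uplink rounds, $O((\alpha\sqrt K+K)\log N)$ bits, including the feedback, identify the support under all admissible masks.*

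*Proof:* See Appendix D.

The table summarizes the costs, each under the hypotheses of the cited result.

| Scheme | Total communication |
|---|---|
| Counting protocol as described in [1] | $IN$ counts |
| One measurement per device, Proposition 1(a) | $O(K(\alpha+K_o)+K^2\log N)$ bits |
| Optimal one-round protocol for $\alpha<I/2$, Theorem 3 | $\Theta(\alpha K+K\log(N/K))$ bits |
| One round of feedback, Proposition 1(b) | $O((\alpha\sqrt K+K)\log N)$ bits |

Under Assumption 1, the scheme in (a) is order-optimal when $\alpha\ge K_o+K\log N$. In that regime, no form of local processing improves on zero tests by more than a constant factor.

Part (b) costs $o(\alpha K)$ when $\log N=o(\min\{\alpha,\sqrt K\})$, so the one-round hypothesis of Theorem 1 cannot be dropped. The worst-case, zero-error guarantee also matters. If $\alpha<I/2$ and the masks are fixed in advance, then $\lceil\log(K/\delta)\rceil$ independently sampled devices jointly see all of $S$ with probability at least $1-\delta$.

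## Appendix A: Proof of Theorem 1

Let $U$ be the support of $\mathbf v$, and put $a=\lfloor\alpha/4\rfloor$. Since $\alpha\ge6\ln2>4$, we have $1\le a<I$. For $T\subseteq U$, let $P_i(\cdot\mid T)$ be the law of the message of device $i$ when its view is $\mathbf v$ with the entries in $T$ set to zero. We say that $T$ *can produce* $z$ at device $i$ if $P_i(z\mid T)>0$.

For $n\in A\subseteq U$, we say that $(A,z)$ *certifies* $n$ at device $i$ if no set $T$ with $n\in T\subseteq A$ can produce $z$.

**Lemma 1.** *Let $T$ be a uniformly random subset of a fixed set $A\subseteq U$, and let $Z\sim P_i(\cdot\mid T)$. The expected number of elements certified by $(A,Z)$ is at most $\mathsf{MI}(T;Z)$.*

*Proof:* Let $c(z)$ be the number of elements certified by $(A,z)$. Given $Z=z$, the set $T$ avoids all of them, so $H(T\mid Z=z)\le|A|-c(z)$. Average over $z$ and use $H(T)=|A|$. $\square$

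**1) The game.** The players are the elements of $U$. Player $n$ chooses a set $J_n\subseteq[I]$ of exactly $a$ devices. Put $A_i=\{n:i\in J_n\}$. Independently for each device, draw a uniformly random subset $T_i\subseteq A_i$ and a message $Z_i\sim P_i(\cdot\mid T_i)$. The payoff of player $n$ is the expected number of devices $i\in J_n$ at which $(A_i,Z_i)$ certifies $n$.

By Nash's theorem [12], every finite game has an equilibrium in mixed strategies. That is, the players randomize independently, and every pure strategy used with positive probability is a best response to the others' mixed strategies. Fix such an equilibrium. Let $u_n$ be the payoff of player $n$, and let $p_{in}=\Pr(i\in J_n)$, so that $\sum_ip_{in}=a$.

Let $\mathbf D^{(i)}$ block exactly the set $T_i$. These masks are always admissible, since $a\le\alpha$. Lemma 1 and the Markov chain $A_i\to T_i\to Z_i$ give

$$\sum_{n\in U}u_n\le\sum_i\mathsf{MI}(T_i;Z_i\mid A_i)\le\sum_i\mathsf{MI}(T_i;Z_i). \tag{6}$$

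Suppose (2) fails for these masks. By (6), the two players $n\ne n'$ with the smallest payoffs satisfy

$$u_n+u_{n'}<a/8. \tag{7}$$

We will show that the protocol confuses the deletion of $n$ with the deletion of $n'$.

**2) Best responses.** For a device $i$ and a player $j$, consider the following experiment. Draw $A=A_i\setminus\{j\}$ from the equilibrium, then a uniformly random $T\subseteq A$, then $Z\sim P_i(\cdot\mid T)$. Let $q_{ij}$ be the probability that $(A\cup\{j\},Z)$ certifies $j$.

If player $j$ chooses device $i$, then $j\in T_i$ with probability $1/2$, and in that case $j$ is not certified. Otherwise it is certified with probability $q_{ij}$. Hence the pure strategy $J$ earns $\frac12\sum_{i\in J}q_{ij}$.

If $p_{ij}<1$, some best response $J$ omits $i$. Exchanging a member of $J$ for $i$ cannot increase the payoff. Therefore

$$p_{ij}<1\quad\Longrightarrow\quad q_{ij}\le\min_{i'\in J}q_{i'j}\le\frac{2u_j}{a}. \tag{8}$$

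Define $E=\{i:p_{in}+p_{in'}>1/2\}$. Since $\sum_i(p_{in}+p_{in'})=2a$, we have $|E|\le4a\le\alpha$. By (7) and (8),

$$q_{in}+q_{in'}<1/4\qquad\text{for every }i\notin E. \tag{9}$$

**3) Confusing one device.** Call $A\subseteq U\setminus\{n,n'\}$ *ambiguous* for device $i$ if there are $X,X'\subseteq A$ such that $X\cup\{n\}$ and $X'\cup\{n'\}$ can produce a common message.

Fix $i\notin E$. Draw $\tilde A_i=A_i\setminus\{n,n'\}$, a uniformly random $T\subseteq\tilde A_i$, and $Z\sim P_i(\cdot\mid T)$. Because the players are independent, this is the experiment defining $q_{in}$, conditioned on $n'\notin A_i$. That event has probability $1-p_{in'}\ge1/2$. Thus $(\tilde A_i\cup\{n\},Z)$ certifies $n$ with probability at most $2q_{in}$. Likewise, $(\tilde A_i\cup\{n'\},Z)$ certifies $n'$ with probability at most $2q_{in'}$.

If neither element is certified, then $\tilde A_i$ is ambiguous, with common message $Z$. By (9),

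$$\Pr(\tilde A_i\text{ is ambiguous for }i)\ge1/2. \tag{10}$$

**4) Confusing all devices.** Independently for each $i\notin E$, draw $A_i^*$ from the law of $\tilde A_i$ conditioned on being ambiguous. For $j\in U\setminus\{n,n'\}$, (10) gives $\Pr(j\in A_i^*)\le2p_{ij}$. Hence $\ell_j=|\{i\notin E:j\in A_i^*\}|$ is a sum of independent indicators with mean at most $2a\le\alpha/2$. Markov's inequality yields

$$\Pr(\ell_j>\alpha)\le2^{-\alpha}\,\mathbb E\,2^{\ell_j}\le2^{-\alpha}e^{\alpha/2}\le e^{-\alpha/6}\le1/k.$$

There are only $k-2$ such indices $j$, so some outcome has $\ell_j\le\alpha$ for all of them. Fix this outcome, and fix sets $X_i,X_i'\subseteq A_i^*$ witnessing ambiguity. Consider two instances.

- The signal is $\mathbf v$ with entry $n$ deleted. Coordinate $n'$ is blocked at the devices in $E$, and $X_i$ is blocked at each $i\notin E$.
- The signal is $\mathbf v$ with entry $n'$ deleted. Coordinate $n$ is blocked at the devices in $E$, and $X_i'$ is blocked at each $i\notin E$.

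Both mask families are admissible. Each device in $E$ has the same view in both instances, and each other device can produce a common message. Since the devices randomize independently, some tuple of messages has positive probability in both instances. The supports differ, so the protocol fails on one of them. This contradiction proves (2).

**5) The cost bound.** Take an exact protocol. A finite union of null sets is null, so there is a vector $\mathbf x\in\mathbb R^N$ with no zero entry such that the protocol succeeds on its restriction $\mathbf x_S$ to every $K$-set $S$. Apply (2) to the restriction of $\mathbf x$ to any $K+1$ coordinates. Since $\mathsf{MI}(\mathbf D^{(i)};Z_i)\le b_i$, this gives (3). $\square$

## Appendix B: Proof of Theorem 2

We analyze the parities for general $r$, as Appendix C needs this case.

**Lemma 2.** *Let $1\le r\le I-\alpha$, activate $\alpha+r$ devices, and define $b$ by (4). With probability at least $3/4$, for every set $L$ with $|L|\le2K$, at most $r-1$ of the matrices $\mathbf H_i$ have linearly dependent columns on $L$. In that event, the parities alone determine every support of size at most $K$ under admissible masks.*

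*Proof:* It suffices to consider $|L|=2K$. A given matrix has dependent columns on $L$ with probability at most $2^{2K-b}$. By a union bound, the failure probability is at most

$$\binom N{2K}\binom{\alpha+r}{r}2^{(2K-b)r}\le\Big(\frac{eN}K\Big)^{2K}\Big(\frac{e(\alpha+r)}r\Big)^r2^{(2K-b)r}\le4^{-r}.$$

Now suppose that supports $S,S'$, with admissible local supports $S_i,S_i'$, give the same parities. Taking $L=S\cup S'$ shows that $S_i=S_i'$ at all but at most $r-1$ active devices. Each $n\in S$ lies in at least $r$ of the sets $S_i$, so it lies in some $S_i'\subseteq S'$. By symmetry, $S=S'$. $\square$

Now take $r=\alpha+1$, so that fewer than $2r$ devices are active. For a $K$-set $R$, say that $n\notin R$ *passes* $R$ if $h_i(n)\in h_i(R)$ at $r$ or more devices. Conditional on the hash values on $R$, these events are independent over $n\notin R$. Each has probability at most

$$\binom{2r-1}{r}(K/W)^r\le(4K/W)^r\le4^{-r}(eN/K)^{-2}.$$

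The probability that some $K$-set is passed by $K$ outside indices is therefore at most

$$\binom NK^2\,4^{-rK}(eN/K)^{-2K}\le1/4.$$

With probability at least $1/2$, this does not happen and the event in Lemma 2 holds. Fix such a design.

Given a support $S$, choose a $K$-set $R\supseteq S$. The list $L$ contains $S$, because each element of $S$ is seen by at least $r$ active devices. Every element of $L\setminus R$ passes $R$, so $|L|<2K$. Since $S_i\subseteq L$, each linear system solved in Step II returns $S_i$. By Lemma 2, at most $r-1$ devices are skipped, so the output is $S$.

It remains to count bits. The parities use $b\le2K+\frac{2K}r\log\frac{eN}K+6$ bits. There are at most $(eW/K)^K$ subsets of $[W]$ of size at most $K$, and $W\le17K(eN/K)^{2/r}$. The hashed set thus needs at most $6K+\frac{2K}r\log\frac{eN}K+1$ bits. Each of the fewer than $2r$ devices sends at most $15K+\frac{4K}r\log\frac{eN}K$ bits, which gives the stated cost. Indexing subsets, forming $L$ and Gaussian elimination all take polynomial time. $\square$

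## Appendix C: Proof of Theorem 3

Since $N\ge2K$, we have $\Lambda\ge K\log(N/K)\ge K$ and $\Lambda\le K\log(eN/K)\le3\Lambda$.

**Lower bound.** Take an exact protocol of cost $C=\sum_i b_i$, and choose $\mathbf x$ as in part 5 of Appendix A. For each $K$-set $S$, fix a message $z_i(S)$ that device $i$ can send on the view $\mathbf x_S$.

Distinct sets $S,S'$ satisfy $z_i(S)=z_i(S')$ at fewer than $I-\alpha$ devices. Otherwise, blocking all coordinates at the remaining devices would be admissible and would confuse $S$ with $S'$. Hence any $I-\alpha$ devices send at least $\Lambda$ bits together. Averaging over these sets of devices gives

$$C\ge\rho\Lambda. \tag{11}$$

Next we use Plotkin's averaging argument. Draw $S,S'$ independently and uniformly. Their messages agree at device $i$ with probability at least $2^{-b_i}$. The expected number of agreements is at most $(I-\alpha)+I2^{-\Lambda}$. By convexity,

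$$2^{-C/I}\le\frac1I\sum_i2^{-b_i}\le\frac1\rho+2^{-\Lambda}\le2^{1-\min\{\Lambda,\log\rho\}}.$$

Thus $\min\{\Lambda,\log\rho\}\le1+C/I$, and so

$$\alpha\min\{\Lambda,\log\rho\}\le\alpha+C. \tag{12}$$

Finally, $\alpha K=O(C)$. If $\alpha\ge6\ln(K+1)$, this follows from (3). Otherwise Assumption 1 gives $N\ge K^2$, so $\Lambda\ge K\log\max\{K,2\}$ and $\alpha K\le12\Lambda\le12C$. Combining this with (11) and (12) proves the lower bound in (5).

If Assumption 1 fails, we still have $\alpha K\le6\ln(K+1)\Lambda$. This gives the logarithmic gap stated after the theorem.

**Upper bound.** If $\alpha<I/2$, Theorem 2 gives cost $O(\alpha K+\Lambda)$. If $I\le2\alpha$, Lemma 2 with $r=I-\alpha$ gives cost

$$Ib=O(\alpha K+\rho\Lambda+\alpha\log\rho).$$

This suffices unless $\log\rho>\Lambda$. In that case, let $\alpha+1$ devices send their local supports, whose union is $S$. The cost is $O(\alpha\Lambda)$, as required. $\square$

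## Appendix D: Proof of Proposition 1

**(a)** Put $t=\alpha+2K_o$ and $m=\lceil e(K+1)(2t+8(K+2)\ln N)\rceil$. Draw an $m\times N$ matrix whose entries are independently nonzero with probability $1/(K+1)$.

Fix one column and $K$ other columns. The number of rows that are nonzero in the first and zero in the others is binomial, with mean $\mu\ge m/(e(K+1))$. Since $t\le\mu/2$, this number is at most $t$ with probability at most $e^{-\mu/8}\le N^{-(K+2)}$. There are at most $N^{K+1}$ choices of columns, so some matrix has at least $t+1$ such rows for every choice.

Give one row of this matrix to each of $m$ devices, and let each report whether its measurement is zero. For almost every signal, no nonempty set of visible terms cancels in any row. Among the rows that are nonzero in column $n$, at most $\alpha+K_o$ then report zero if $n\in S$. At least $t+1-K_o=\alpha+K_o+1$ report zero if $n\notin S$. Thresholding this count identifies $S$.

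**(b)** Put $g=\lceil\sqrt K\rceil$. In the first round, $\alpha(g+1)$ devices send $|S_i|$. The server selects the $\alpha+1$ devices with the largest counts and makes one of them the leader. This takes two feedback bits per device.

Let $\Delta$ be the largest value of $|S\setminus S_i|$ among the selected devices. At least $\alpha g$ devices miss $\Delta$ or more elements, while $\sum_i|S\setminus S_i|\le\alpha K$. Hence $\Delta\le K/g\le g$.

The second round is standard set reconciliation (cf. [13]). Label the coordinates by distinct nonzero elements $\gamma_n$ of the field of size $2^{\lceil\log(N+1)\rceil}$. The leader sends its support. Every other selected device sends $\sum_{n\in S_i}\gamma_n^{\ell}$ for $1\le\ell\le4g$.

From these, the server obtains the power sums of the symmetric difference between $S_i$ and the leader's support, a set of size at most $2g$. The sums determine this set. Indeed, two different candidates would differ in a nonempty set of at most $4g$ elements with vanishing power sums, contradicting the nonsingularity of a Vandermonde matrix.

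The server thus learns $\alpha+1$ local supports, whose union is $S$. The total cost is $O((\alpha g+K)\log N)$. $\square$

## References

[1] M.-H. Yang, "Robust distributed phase retrieval for multi-view compressive networked sensing with outliers," arXiv:2505.24651, 2025.

[2] Z. Tian, Z. Zhang, and L. Hanzo, "Distributed multi-view sparse vector recovery," *IEEE Trans. Signal Process.*, vol. 71, 2023.

[3] M. Cheraghchi, A. Hormati, A. Karbasi, and M. Vetterli, "Group testing with probabilistic tests: Theory, design and application," *IEEE Trans. Inf. Theory*, vol. 57, 2011; arXiv:1009.3186.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[5] O. Weinstein and D. P. Woodruff, "The simultaneous communication of disjointness with applications to data streams," in *Proc. ICALP*, 2015, pp. 1082–1093.

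[6] A. Kamath, E. Price, and D. P. Woodruff, "A simple proof of a new set disjointness with applications to data streams," in *Proc. CCC*, 2021; arXiv:2105.11338.

[7] Y. Wang and Z. Xu, "Phase retrieval for sparse signals," *Appl. Comput. Harmon. Anal.*, vol. 37, 2014.

[8] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, 1987.

[9] B. H. Bloom, "Space/time trade-offs in hash coding with allowable errors," *Commun. ACM*, vol. 13, 1970.

[10] P. Indyk, H. Q. Ngo, and A. Rudra, "Efficiently decodable non-adaptive group testing," in *Proc. SODA*, 2010.

[11] A. Gabizon and R. Raz, "Deterministic extractors for affine sources over large fields," *Combinatorica*, vol. 28, 2008.

[12] J. Nash, "Non-cooperative games," *Ann. of Math.*, vol. 54, 1951.

[13] Y. Minsky, A. Trachtenberg, and R. Zippel, "Set reconciliation with nearly optimal communication complexity," *IEEE Trans. Inf. Theory*, vol. 49, 2003.
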